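# The Price of Monotonicity for Conformal Subgraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal calibration of subgraphs uses a nested family, but the smallest subgraphs at different coverage levels are not nested. We ask how much compression is lost to nestedness alone. The parametric min-cut family of Gollapudi, Kollias, Munagala and Vijayaraghavan inflates miscoverage by at most $\alpha$ and size by at most $\beta$, simultaneously for all pairs with $\alpha\beta\ge\alpha+\beta$. We show that the right trade-off is
$$\alpha\beta\ \ge\ 1+\max\{\alpha,\beta\}.$$
One nested family achieves all these pairs, and no further pair can be added. In particular, the best common factor for size and miscoverage is exactly the golden ratio. The construction is a polynomial-time reduction: it turns any list of subgraphs into a nested family that has this guarantee against every subgraph on the list. We also show that minimizing the average size over coverage levels achieves the same trade-off at every individual level. Finally, for a family tailored to a single miscoverage factor $1+\kappa$, the best size factor is $4-\Theta\big((\log\log(1/\kappa)/\log(1/\kappa))^2\big)$ as $\kappa\to0$.

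## 1 Introduction

Split conformal prediction [2] can be described in two steps [3]. First fix a nested family of candidate sets. Then return the first member that contains enough held-out observations. Under exchangeability the result has the requested coverage, whichever family was fixed. Its size depends on the family.

Gollapudi, Kollias, Munagala and Vijayaraghavan [1] study this choice for structured outputs. In their navigation example, an outcome is a route and a prediction is a set of road segments. The prediction is correct if it contains the whole route. For miscoverage $\epsilon$, the ideal prediction is a smallest subgraph containing a $1-\epsilon$ fraction of the traffic.

They give an example in which these ideal subgraphs are not nested. They then obtain a nested, or *monotone*, family from parametric minimum cuts. For every $\epsilon$ and every $\kappa>0$, it has a member with miscoverage at most $(1+\kappa)\epsilon$ and size at most $1+1/\kappa$ times the optimum.

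This guarantee pays for two difficulties at once. Optimal subgraphs are hard to find, and they do not fit inside one another. A better solver can help with the first difficulty but not with the second. We therefore ask:

> *If good subgraphs are available at every coverage level, how much must be given up to make them nested?*

### 1.1 The Price of Monotonicity

Write $\varphi=(1+\sqrt5)/2$, and let
$$\mathcal R=\{(\alpha,\beta)\in[1,\infty)^2:\ \alpha\beta\ge1+\max\{\alpha,\beta\}\}.$$
Here $\alpha$ multiplies miscoverage and $\beta$ multiplies size. There are three main results.

**1. A Better Trade-off (Section 3).** Every instance has a nested family that achieves all pairs in $\mathcal R$ simultaneously. At $\alpha=1+\kappa$, the size factor is $\max\{1/\kappa,\ 1+1/(1+\kappa)\}$.

| Miscoverage factor | $4/3$ | $3/2$ | $\varphi$ | $2$ | $3$ |
|---|---|---|---|---|---|
| Size factor in [1] | $4$ | $3$ | $\varphi+1$ | $2$ | $3/2$ |
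| Size factor here | $3$ | $2$ | $\varphi$ | $3/2$ | $4/3$ |

The construction inserts one set between each two consecutive min-cut sets. It runs in polynomial time given the outputs of any compressor, monotone or not, and its guarantee is relative to those outputs. We also prove that every vertex ordering of minimum average size achieves $\mathcal R$.

**2. Optimality (Section 4.1).** No nested family can guarantee $(c,c)$ for $c<\varphi$. The rest of the boundary of $\mathcal R$ is also sharp. No strictly larger region can be guaranteed simultaneously, and a family that keeps the min-cut sets cannot guarantee even one pair outside $\mathcal R$.

**3. A Slack Known in Advance (Section 4.2).** A family built for a single $\kappa$ may discard the min-cut sets. The classical doubling method then gives size factor $4$, even at $\kappa=0$. We show that every positive slack improves on $4$, and determine the order of the improvement as $\kappa\to0$.

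### 1.2 Related Work

**Conformal Subgraphs.** The closest work is [1], from which we take the model and the min-cut chain. Its fixed-context procedure passes between consecutive min-cut sets in an arbitrary order. Our results determine exactly what can be gained, in the worst case, by choosing that order.

**Incremental Optimization.** Taking unions of optimal solutions of doubling sizes gives the pair $(1,4)$; see Lin et al. [5] for a general framework. Epstein et al. [6] prove a tight factor $4$ for the mirror problem of approximating the unfinished weight of a schedule at all times. Our Theorem 5 builds on the doubling analysis of online bidding [7]. The new issue there is that old purchases keep contributing coverage. Recent work bounds the price of incrementality for submodular maximization [8] and $k$-center [9], relaxing a single criterion. Disser et al. [10] give bicriteria guarantees for incremental prize-collecting Steiner trees, with additive slack in the budget.

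**Scheduling and Multiobjective Optimization.** The min-cut chain is a Sidney decomposition [11]. Minimizing average size is a case of the submodular search problem studied by Fokkink, Lidbetter and Végh [12]. Our proof of Theorem 2 uses Sidney's exchange of moving a set to the front, and extracts from it a guarantee at every level. Bazgan et al. [13] show that weighted-sum optimizers approximate biobjective minimization problems within a tight factor $2$. To go below $2$, we use the classical Tchebycheff scalarization [14] inside each layer of the decomposition.

## 2 Modeling Monotone Compression

Let $H=(V,\mathcal E)$ be a hypergraph on $n$ vertices. Its hyperedges are nonempty, cover $V$, and have positive weights $w_e$ summing to $1$. The *loss* of $K\subseteq V$ is its miscoverage,
$$\ell(K)=\sum_{e\not\subseteq K}w_e .$$
The function $\ell$ is non-increasing, vanishes only at $V$, and is submodular:
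$$\ell(X\cup Y)+\ell(X\cap Y)\le\ell(X)+\ell(Y).$$
A *chain* is a sequence $\emptyset=K_0\subseteq\dots\subseteq K_m=V$. A *step* is a pair $(A,B)$ of consecutive members. Throughout, $\alpha,\beta\ge1$.

**Definition 1.** A chain *$(\alpha,\beta)$-approximates* $O\subseteq V$ if some member $K$ has $\ell(K)\le\alpha\,\ell(O)$ and $|K|\le\beta|O|$. It is an *$(\alpha,\beta)$-chain* if this holds for every $O\subseteq V$.

This is equivalent to monotone bicriteria approximation in the sense of [1]. Given an $(\alpha,\beta)$-chain and a target $\epsilon$, return the first member with loss at most $\alpha\epsilon$. Conversely, a monotone family of bicriteria approximations handles $O$ at the target $\epsilon=\ell(O)$.

**Example 1.** Take two disjoint routes with $5$ and $8$ segments, carrying $5/13$ and $8/13$ of the traffic. A chain that completes the long route first does not approximate the short one when $\alpha<13/8$ and $\beta<8/5$. A chain that completes the short route first does not approximate the long one when $\alpha<8/5$ and $\beta<13/8$. So there is no $(c,c)$-chain with $c<1.6$.

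It suffices to analyze a chain one step at a time.

**Lemma 1 (Proved in Appendix A).** *A chain fails to $(\alpha,\beta)$-approximate $O$ if and only if some step $(A,B)$ has $\ell(A)>\alpha\,\ell(O)$ and $|B|>\beta|O|$. If $(\alpha,\beta)\in\mathcal R$, such a step satisfies*
$$\big(\ell(A)-\ell(O)\big)\,|B|>\ell(O)\,|O|\qquad\text{and}\qquad\big(|B|-|O|\big)\,\ell(A)>\ell(O)\,|O|.\tag{1}$$

**The Min-cut Chain.** We use the following fact from [4] and [1, Section 4.2]. As $\lambda\ge0$ increases, the inclusion-minimal minimizer of
$$\Phi_\lambda(K)=|K|+\lambda\,\ell(K)$$
runs through a chain $\emptyset=S_0\subset\dots\subset S_k=V$, computable in polynomial time. For each $i$, both $S_{i-1}$ and $S_i$ minimize $\Phi_{\lambda_i}$, where
$$\lambda_i=\frac{|S_i|-|S_{i-1}|}{\ell(S_{i-1})-\ell(S_i)}>0.$$

## 3 Algorithms for Monotone Compression

### 3.1 Splitting the Min-cut Layers

The input is $H$ and a nonempty list $\mathcal F$ of vertex sets, which need not be nested.

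1. Compute the min-cut chain $S_0\subset\dots\subset S_k$.
2. For each $i$ and each $O\in\mathcal F$, form the projection $\pi_i(O)=(O\cup S_{i-1})\cap S_i$.
3. For each $i$, let $M_i$ be a projection $K=\pi_i(O)$ that minimizes
$$\max\big\{\,|K|-|S_{i-1}|,\ \ \lambda_i\big(\ell(K)-\ell(S_i)\big)\big\}.$$
4. Return $S_0\subseteq M_1\subseteq S_1\subseteq\dots\subseteq M_k\subseteq S_k$.

This takes one parametric min-cut computation and $O(n|\mathcal F|)$ evaluations of $\ell$. The algorithm does not depend on $\alpha$ or $\beta$.

**Theorem 1 (Proved in Appendix A).** *The returned chain $(\alpha,\beta)$-approximates every $O\in\mathcal F$, for all $(\alpha,\beta)\in\mathcal R$ simultaneously.*

For real $t\ge0$, define
$$f(t)=\min\{\ell(O):|O|\le t\},$$
and let $O_t$ be a minimizer. With $\mathcal F=\{O_0,\dots,O_n\}$, the output is an $(\alpha,\beta)$-chain for every $(\alpha,\beta)\in\mathcal R$. In particular, **every instance has a $(\varphi,\varphi)$-chain.**

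More generally, suppose a solver returns, for each budget $r\in\{0,\dots,n\}$, a set of size at most $br$ and loss at most $af(r)$. Its outputs then yield an $(a\alpha,b\beta)$-chain. Whatever the solver returns, the chain contains the min-cut sets and so keeps all the guarantees of [1].

**Why a Solver Is Needed.** Under the Small Set Expansion Hypothesis, for every $\delta>0$ it is NP-hard to distinguish bipartite graphs with $n$ vertices per side that contain $K_{(1/2-\delta)n,(1/2-\delta)n}$ from those containing no $K_{\delta n,\delta n}$ [15, Lemma 9]. Let each left vertex define the hyperedge of its non-neighbors on the right, with uniform weights. In the first case, some set has size at most $(1/2+\delta)n$ and loss at most $1/2+\delta$. In the second, no set has size at most $(1-\delta)n$ and loss at most $1-\delta$.

Thus beating $(2,2)$ is hard even at a single level. Under this hypothesis, the factor $2$ in [1] is the cost of computation, whereas the cost of monotonicity is $\varphi$.

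### 3.2 Minimizing the Average Size

The prefixes of a vertex ordering form a chain. Let $C_e$ be the position of the last vertex of $e$, and let $K_\epsilon$ be the shortest prefix with loss at most $\epsilon$. The *average size* of the ordering is
$$\int_0^1|K_\epsilon|\,d\epsilon=\sum_e w_eC_e .$$
One might expect a minimizer to neglect levels that contribute little to this integral, such as very small $\epsilon$. It does not.

**Theorem 2 (Proved in Appendix B).** *The prefixes of any ordering of minimum average size form an $(\alpha,\beta)$-chain for every $(\alpha,\beta)\in\mathcal R$.*

### 3.3 Calibration in a Fixed Context

Suppose we observe hyperedges $Y_1,\dots,Y_{2T}$ on $n$ vertices and want miscoverage $\epsilon$ for a new hyperedge $Y$. Apply Theorem 1, with the exact list $\{O_0,\dots,O_n\}$, to the empirical hypergraph of the first $T$ samples. Append the full vertex set to the chain. Let $\hat K$ be the first member containing at least $\lceil(1-\epsilon)(T+1)\rceil$ of the other $T$ samples, or the full vertex set if there is none.

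**Theorem 3 (Proved in Appendix C).**

1. **Validity.** *If $Y_1,\dots,Y_{2T},Y$ are exchangeable, then $\mathbb P(Y\subseteq\hat K)\ge1-\epsilon$.*
2. **Compression.** *Suppose they are i.i.d. Fix $\delta\in(0,1)$ and let $\gamma=\sqrt{(n\ln2+\ln(4/\delta))/(2T)}$. With probability at least $1-\delta$, for all $(\alpha,\beta)\in\mathcal R$ and all vertex sets $O$,*
$$\mathbb P(Y\not\subseteq O)\le\epsilon/\alpha-4\gamma\quad\Longrightarrow\quad|\hat K|\le\beta|O|.$$

## 4 Limits of Monotone Compression

### 4.1 Optimality of the Trade-off

The lower bounds hold for two disjoint routes and use no complexity assumption.

**Theorem 4 (Proved in Appendix D).** *Let $(\alpha,\beta)\notin\mathcal R$. There are an instance with two disjoint hyperedges and a pair $(\alpha',\beta')\in\mathcal R$ such that, on this instance:*

1. *no $(\alpha,\beta)$-chain is also a $(\beta,\alpha)$-chain;*
2. *no $(\alpha,\beta)$-chain is also an $(\alpha',\beta')$-chain;*
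3. *no $(\alpha,\beta)$-chain contains the min-cut chain.*

Part 1 with $\alpha=\beta$, together with Theorem 1, shows that **$(c,c)$-chains exist for all instances if and only if $c\ge\varphi$.** It also shows that $\mathcal R$ contains every symmetric region that can be guaranteed simultaneously. By part 2, no region strictly containing $\mathcal R$ can be guaranteed simultaneously. By part 3, $\mathcal R$ is exactly what refinements of the min-cut chain can guarantee, even if they are tailored to a single pair.

### 4.2 A Slack Known in Advance

Let $\beta^*(\kappa)$ be the infimum of those $\beta$ for which every instance has a $(1+\kappa,\beta)$-chain. The chain may now depend on $\kappa$. Theorem 1 improves on the doubling bound of $4$ when $\kappa>1/4$. The next theorem treats small $\kappa$.

**Theorem 5 (Proved in Appendix E).** *As $\kappa\to0$,*
$$\beta^*(\kappa)=4-\Theta\!\left(\left(\frac{\log\log(1/\kappa)}{\log(1/\kappa)}\right)^{2}\right).$$

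Since $\beta^*$ is non-increasing, it is below $4$ for every $\kappa>0$.

The upper bound comes from comparing two consecutive sets bought by a doubling scheme. If they overlap substantially, their union is cheaper than budgeted. Otherwise, submodularity gives the union extra coverage. This extra coverage fails to help only when the decrements of $f$ grow rapidly from one scale to the next. With slack $\kappa$, such growth can last for only $O(\log(1/\kappa)/\log\log(1/\kappa))$ scales.

## 5 Conclusion

Making conformal subgraphs nested costs exactly the golden ratio when size and miscoverage are relaxed equally. One additional set per min-cut layer achieves this factor along with the whole trade-off $\mathcal R$.

Two questions remain. We have not determined $\beta^*(\kappa)$ at intermediate values of $\kappa$, where a chain tailored to one slack may give up the min-cut sets. It would also be useful to know which route distributions admit efficient single-level solvers, since Theorem 1 turns any such solver into a monotone conformal procedure.

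## Appendix A. Proofs of Lemma 1 and Theorem 1

### A.1 Proof of Lemma 1

If such a step exists, the members up to $A$ have too much loss, and the members from $B$ onward are too large. Conversely, suppose the chain fails for $O$. Let $B$ be its first member with $\ell(B)\le\alpha\ell(O)$, which exists because $\ell(V)=0$. Then $|B|>\beta|O|$, so $B$ is nonempty. Its predecessor $A$ has $\ell(A)>\alpha\ell(O)$.

Membership in $\mathcal R$ is equivalent to $(\alpha-1)\beta\ge1$ and $(\beta-1)\alpha\ge1$. Multiplying $\ell(A)-\ell(O)>(\alpha-1)\ell(O)$ by $|B|>\beta|O|$ gives the first inequality of (1). Multiplying $|B|-|O|>(\beta-1)|O|$ by $\ell(A)>\alpha\ell(O)$ gives the second. ∎

### A.2 Proof of Theorem 1

Fix $i$ and $O\in\mathcal F$. By Lemma 1, it suffices to show that neither $(S_{i-1},M_i)$ nor $(M_i,S_i)$ satisfies (1).

**Coordinates.** Write $\Phi=\Phi_{\lambda_i}$, and let $\Phi^*>0$ be its minimum. Represent each set $K$ by the point
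$$\big(|K|/\Phi^*,\ \lambda_i\ell(K)/\Phi^*\big).$$
The coordinates of every set sum to at least $1$, with equality for $S_{i-1}$ and $S_i$. The inequalities (1) are invariant under this rescaling. Name the relevant points as follows:
$$S_{i-1}:(p,1-p),\qquad S_i:(1-q,q),\qquad O:(x,y),\qquad\pi_i(O):(x',y'),\qquad M_i:(u,v).$$

**The Projection.** We claim that
$$x'\le x+p,\qquad y'\le y+q,\qquad x'+y'\le x+y.\tag{2}$$
Put $X=O\cup S_{i-1}$. The first bound follows from $\pi_i(O)\subseteq X$. The second follows from
$$\ell(X\cap S_i)\le\ell(X)+\ell(S_i)\le\ell(O)+\ell(S_i).$$
For the third, $\Phi$ is submodular and is minimized by $S_{i-1}$ and $S_i$. Hence
$$\Phi(X)\le\Phi(O)+\Phi(S_{i-1})-\Phi(O\cap S_{i-1})\le\Phi(O),$$
$$\Phi(X\cap S_i)\le\Phi(X)+\Phi(S_i)-\Phi(X\cup S_i)\le\Phi(X).$$
This proves (2). The choice of $M_i$ also gives
$$\max\{u-p,\ v-q\}\le\max\{x'-p,\ y'-q\}.\tag{3}$$

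**The First Step.** Suppose $(S_{i-1},M_i)$ satisfies (1). That is,
$$(1-p-y)\,u>xy\qquad\text{and}\qquad(u-x)(1-p)>xy.\tag{4}$$
Then $g:=1-p-y>0$ and $u>x$. Since $x+y\ge1$, we also have $x\ge p+g$.

First we show that $u>y+p$. If $y\le g$, then $u>x\ge p+g\ge p+y$. If $y>g$, the first inequality of (4) gives
$$u>\frac{xy}{g}\ge\frac{(p+g)y}{g}\ge p+y.$$
By (2), it follows that $y'-q<u-p$.

Next we show that $u>x'$. We have $xy\ge y(1-y)$. This is at least $y(1-p)$ when $y\le p$, and at least $p(1-p)$ when $p<y<1-p$. In both cases $xy\ge(1-p)\min\{p,y\}$. The second inequality of (4), followed by (2), gives
$$u>x+\min\{p,y\}\ge x'.$$
So both terms on the right of (3) are less than $u-p$, a contradiction.

**The Second Step.** For $(M_i,S_i)$, the inequalities (1) read
$$(v-y)(1-q)>xy\qquad\text{and}\qquad(1-q-x)\,v>xy.$$
These are (4) with $(x,x',u,p)$ and $(y,y',v,q)$ interchanged. The interchange preserves (2), (3) and $x+y\ge1$, so the same contradiction follows. ∎

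## Appendix B. Proof of Theorem 2

Suppose that consecutive prefixes $A\subset B$ of an optimal ordering satisfy (1) for some $O$. Let $i=|B\cap O|$, and let $r$ be the weight of the hyperedges contained in neither $A$ nor $O$. Then $0\le i\le|O|$ and $0\le r\le\ell(O)$.

Move the vertices of $O$ to the front, keeping the relative order within $O$ and within $V\setminus O$. For every old prefix $K$, both $K\cap O$ and $K\cup O$ are new prefixes. Apply this to the shortest old prefix $K$ containing a hyperedge $e$. Note that $K\supseteq B$ whenever $e\not\subseteq A$.

- If $e\subseteq O$, then $C_e$ decreases by at least $|K\setminus O|\ge0$. This decrease is at least $|B|-i$ when $e\not\subseteq A$. Such hyperedges have total weight $\ell(A)-r$.
- If $e\not\subseteq O$, then $C_e$ increases by at most $|O\setminus K|\le|O|$. This increase is at most $|O|-i$ when $e\not\subseteq A$. Such hyperedges have total weight $r$.

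The total increase is therefore at most $|O|\,\ell(O)-ir$. By optimality it is at least the total decrease, so
$$(|B|-i)(\ell(A)-r)+ir\le|O|\,\ell(O).\tag{5}$$
The left side is affine in each of $i$ and $r$. Its minimum over $[0,|O|]\times[0,\ell(O)]$ is thus attained at a corner. The four corner values are
$$|B|\ell(A),\qquad(|B|-|O|)\ell(A),\qquad|B|(\ell(A)-\ell(O)),$$
$$(|B|-|O|)(\ell(A)-\ell(O))+|O|\ell(O).$$
By (1), each exceeds $|O|\ell(O)$. This contradicts (5), and Lemma 1 completes the proof. ∎

## Appendix C. Proof of Theorem 3

Condition on the first $T$ samples. Score a hyperedge by the index of the first member of the chain that contains it. The scores of the remaining $T$ samples and of $Y$ are exchangeable, so part 1 is the standard split conformal guarantee [2, 3].

For part 2, apply Hoeffding's inequality and a union bound. With probability at least $1-\delta$, the empirical loss on each half is within $\gamma$ of the true loss for all $2^n$ vertex sets. We have $\gamma\ge T^{-1/2}$, so the claim is vacuous unless $T\ge16$. In that case $\gamma\ge2/T$.

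Let $O$ satisfy the hypothesis. By Theorem 1, the chain has a member $K$ with $|K|\le\beta|O|$ whose loss on the first half is at most $\alpha(\epsilon/\alpha-3\gamma)\le\epsilon-3\gamma$. Its loss on the second half is then at most $\epsilon-\gamma\le\epsilon-2/T$. So $K$ contains at least $(1-\epsilon)T+2\ge\lceil(1-\epsilon)(T+1)\rceil$ of those samples, and $\hat K\subseteq K$. ∎

## Appendix D. Proof of Theorem 4

For rationals $\sigma,\omega>1$, take disjoint hyperedges $P,Q$ with $|Q|=\sigma|P|$ and $w_Q=\omega w_P$. Measure sizes in units of $|P|$ and losses in units of $w_P$. Then $\ell(\emptyset)=1+\omega$, $\ell(P)=\omega$ and $\ell(Q)=1$.

Consider the first member of a chain that contains a hyperedge. Call the chain *$Q$-first* if this member contains $Q$, and *$P$-first* otherwise.

- A $Q$-first chain has a step with $\ell(A)=1+\omega$ and $|B|\ge\sigma$. By Lemma 1 with $O=P$, it is not an $(a,b)$-chain for any $a<1+1/\omega$ and $b<\sigma$.
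- In a $P$-first chain, the first member containing $Q$ is $V$. The step into it has $\ell(A)=\omega$ and $|B|=1+\sigma$. By Lemma 1 with $O=Q$, the chain is not an $(a,b)$-chain for any $a<\omega$ and $b<1+1/\sigma$.

For $t\ge\varphi$, both $(t,1+1/t)$ and $(1+1/t,t)$ lie in $\mathcal R$. Below we read $1/0$ as $\infty$.

**Case 1: $\alpha\le\beta$.** Here $(\alpha-1)\beta<1$, which forces $\alpha<\varphi$. We can therefore choose
$$\max\{\beta,\varphi\}<\sigma<t<\omega<\frac1{\alpha-1}.$$
Every $(\alpha,\beta)$-chain must be $P$-first. Such a chain is neither a $(\beta,\alpha)$-chain nor a $(t,1+1/t)$-chain. Since $\omega>\sigma$, the min-cut chain is $\emptyset\subset Q\subset V$, and every chain containing it is $Q$-first.

**Case 2: $\alpha>\beta$.** Here $(\beta-1)\alpha<1$, which forces $\beta<\varphi$. Choose
$$\max\{\alpha,\varphi\}<\omega<t<\sigma<\frac1{\beta-1}.$$
Every $(\alpha,\beta)$-chain must be $Q$-first. Such a chain is neither a $(\beta,\alpha)$-chain nor a $(1+1/t,t)$-chain. The min-cut chain is $\emptyset\subset P\subset V$, and every chain containing it is $P$-first. ∎

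## Appendix E. Proof of Theorem 5

Write $L=\ln(1/\kappa)$, and assume that $L$ is large.

### E.1 Upper Bound

Choose an integer $N\ge248$ with $N=O(L/\ln L)$ such that $m=\lfloor N/12\rfloor$ satisfies $m^{N/3}\kappa\ge1$. Set
$$\Gamma=\frac8N,\qquad\eta=\frac1{6N^2},\qquad\beta=4-\frac1{14N^2}.$$
We construct a $(1+\kappa,\beta)$-chain, using $f$ and $O_t$ from Section 3.1.

Say that a set $A$ *reaches* $t$ if $\ell(A)\le(1+\kappa)f(t)$. Call a step $(A,B)$ *safe* if $A$ reaches some $t$ with $|B|\le\beta t$. For a safe step, $\ell(A)>(1+\kappa)\ell(O)$ implies $|O|>t$, and hence $|B|\le\beta|O|$. By Lemma 1, it suffices to get from $\emptyset$ to $V$ by safe steps.

We proceed in phases. Each phase starts from a pair $(A,t)$ such that
$$A\text{ reaches }t\qquad\text{and}\qquad|A|\le\frac{2t}{1+\Gamma}.\tag{6}$$
Initially $(A,t)=(\emptyset,1/2)$. A phase will take safe steps and restore (6) with $t$ at least doubled. Once $t\ge n$, we have $\ell(A)=0$ and so $A=V$.

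**Choosing Where to End the Phase.** Let $a_j=3\cdot2^jt$. We claim that for some $j\in\{N,\dots,2N\}$ and some $v\in[a_j,a_{j+1}]$,
$$f(v)-f((1+\Gamma)v)\ \le\ \kappa f((1+\Gamma)v)+f(v/16)-f(v/4).\tag{7}$$
Suppose not, and put $D_j=f(a_j)-f(a_{j+1})\ge0$. For $v\in[a_j,a_{j+1}]$ we have $f(v/16)-f(v/4)\ge D_{j-3}$. Also $(1+\Gamma)^m\le e^{2/3}<2$. Summing the negation of (7) over $v=a_j(1+\Gamma)^h$ for $0\le h<m$ gives
$$D_j>m\big(\kappa f(a_{j+1})+D_{j-3}\big)\qquad(N\le j\le2N).$$
With $k=\lfloor N/3\rfloor$, iteration yields
$$D_{N+3k}>m^{k+1}\kappa f(a_{N+1})\ge f(a_{N+1}).$$
This is impossible because $f$ is nonnegative and non-increasing. Fix $j$ and $v$ satisfying (7).

**A Schedule That Ends at $v$.** For a parameter $\gamma\in[1/N,\Gamma]$, define
$$y_i=1+\gamma i-\eta\,i(i+1),\qquad z_i=\frac{2^{i+1}t\,y_i}{1+\gamma},\qquad b_i=z_i-z_{i-1}=\frac{2^it\,(y_{i+1}+2\eta)}{1+\gamma}.$$
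Since $y_i-y_{i-1}=\gamma-2\eta i$, the numbers $y_{-1},\dots,y_{2N+1}$ are positive and non-decreasing. For $0\le i\le2N$ we also have $y_{i+1}+2\eta\le1+\gamma(i+1)\le18$. Therefore $b_0=t$, $z_0\ge|A|$, and for $0\le i\le 2N$,
$$z_i\le2b_i,\qquad z_{i+1}=4b_i\Big(1-\frac{2\eta}{y_{i+1}+2\eta}\Big)\le\beta b_i.\tag{8}$$

At $\gamma=1/N$, we have $b_j/(2^jt)\le(3+1/N)/(1+1/N)\le3$. At $\gamma=\Gamma$, we have $y_{j+1}\ge y_N\ge8$, so $b_j/(2^jt)\ge8/(1+\Gamma)\ge6$. By continuity, we can choose $\gamma$ so that $b_j=v$.

Set $A_0=A$ and $A_i=A_{i-1}\cup O_{b_i}$ for $1\le i\le j$. Then $A_i$ reaches $b_i$ and $|A_i|\le z_i$. By (8), all these steps are safe and $z_j\le2v$.

**Restoring the Invariant.** Let $u=b_{j-1}$. By (8), $u\ge z_j/4\ge v/4$.

- Suppose $|O_u\cap O_v|\ge v/16$. Since $O_u\subseteq A_{j-1}$ and $N\ge248$,
$$|A_j|\le2v-\frac v{16}\le\frac{2v}{1+\Gamma}.$$
So $(A_j,v)$ satisfies (6).
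- Otherwise, submodularity and (7) give
$$\ell(A_j)\le\ell(O_u)+\ell(O_v)-\ell(O_u\cap O_v)\le f(v/4)+f(v)-f(v/16)\le(1+\kappa)f((1+\Gamma)v).$$
Since $|A_j|\le2v$, the pair $(A_j,(1+\Gamma)v)$ satisfies (6).

This completes the phase. Hence $\beta^*(\kappa)\le4-\Omega((\ln L/L)^2)$.

### E.2 Lower Bound

Fix a rational $\theta\in(0,1/2]$ and let $\delta=\theta/50$. Let $p$ be the least integer with $(4/5)^p\le\delta$.

**The Instance.** Take disjoint hyperedges $e_0,\dots,e_J$, where $J$ is chosen below. In units of the size and weight of $e_0$, the hyperedge $e_j$ has size $s_j=(1+\delta)^j$ and weight $s_j^p$. A suitable value of $|e_0|$ makes all sizes integral. Let $W=\sum_js_j^p$, and assume for now that
$$\kappa W<\delta.\tag{9}$$

Suppose there is a $(1+\kappa,4-2\theta)$-chain. List the hyperedges in the order in which it completes them, breaking ties arbitrarily. Each member of the chain contains a union of an initial segment of this list that has the same loss. So these unions also form a $(1+\kappa,4-2\theta)$-chain.

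Let $z_i$ and $t_i^p$ be the total size and weight of the first $i$ hyperedges on the list. If $s_j^p>t_i^p+\kappa W$, then $W-t_i^p>(1+\kappa)(W-s_j^p)$. Lemma 1 with $O=e_j$ then gives
$$z_{i+1}\le(4-2\theta)s_j.\tag{10}$$
Taking $i=j=0$ shows that $1\le t_1=z_1\le4$.

Let $I$ be the first index with $(1+\delta)t_I>s_J$. It exists because the last $t_i$ is at least $s_J$. For $1\le i<I$, some $s_j$ lies between $(1+\delta)t_i$ and $(1+\delta)^2t_i$. It satisfies $s_j^p\ge t_i^p+\delta$, so (9) and (10) give
$$z_{i+1}\le(4-2\theta)(1+\delta)^2t_i\le(4-\theta)t_i.\tag{11}$$

**Growth in One Step.** Fix $1\le i<I$ and write
$$r=\frac{z_i}{t_i},\qquad b=\frac{z_{i+1}-z_i}{t_i},\qquad\rho=\frac{t_{i+1}}{t_i}=(1+b^p)^{1/p},\qquad r'=\frac{z_{i+1}}{t_{i+1}}=\frac{r+b}{\rho}.$$
By (11), $r+b\le4-\theta$. Since a $p$-norm is at most the $1$-norm, $r$ and $r'$ lie in $[1,4]$. For $b\ge5/4$, the choice of $p$ gives $\rho\le(1+\delta)b$.

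*Small steps: $b\le5/4$.* The function $b\mapsto(1+b^p)^{1/p}$ is convex. Comparing it with its chord on $[0,5/4]$ gives $\rho-1\le(1/5+\delta)b\le2b/9$. In particular $\rho\le3/2$, and
$$r'-r=\frac{b-r(\rho-1)}{\rho}\ge\frac{\rho-1}{2\rho}\ge\frac{\ln\rho}{3}.\tag{12}$$

*Large steps: $b>5/4$.* Here $1+r/b\le4$, so $r'\ge(1+r/b)/(1+\delta)\ge1+r/b-4\delta$. Using $b\le4-\theta-r\le3$, we get
$$r'-r\ge\frac{(r-2)^2+\theta(r-1)}{4-\theta-r}-4\delta\ge\frac{(r-2)^2+\theta}{6}-4\delta\ge\frac{(r-2)^2+\theta}{12}.\tag{13}$$
The middle inequality uses $\theta(r-2)\ge-\tfrac12\big((r-2)^2+\theta^2\big)$ and $\theta^2\le\theta$.

**Total Growth.** By (12) and (13), the ratio $z_i/t_i$ is non-decreasing within $[1,4]$ for $1\le i\le I$. By (12), all small steps together increase $\ln t_i$ by at most $9$.

To count the large steps, cover $[1,4]$ by the $O(\theta^{-1/2})$ intervals on which $h\sqrt\theta\le|r-2|\le(h+1)\sqrt\theta$. There are two such intervals for each integer $h\ge0$. By (13), at most $1+12/((h^2+1)\sqrt\theta)$ large steps start in each of them. So there are $O(\theta^{-1/2})$ large steps, and each has $\rho\le1+b\le4$. Hence
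$$\ln t_I\le C\theta^{-1/2}$$
for an absolute constant $C$ that does not depend on $J$.

**Parameter Selection.** Let $J$ be the least integer with $\ln s_J\ge C\theta^{-1/2}+1$. This contradicts $(1+\delta)t_I>s_J$. So the instance has no $(1+\kappa,4-2\theta)$-chain, provided that (9) holds.

We have $J=O(\theta^{-3/2})$ and $p=O(\ln(1/\theta))$. Therefore
$$\ln(W/\delta)\le\ln(J+1)+p\ln s_J+\ln(1/\delta)=O\big(\theta^{-1/2}\ln(1/\theta)\big).$$
Choose $\theta$ between $C'(\ln L/L)^2$ and $2C'(\ln L/L)^2$, for a sufficiently large absolute constant $C'$. Then $\ln(W/\delta)<L$, which is (9). Hence $\beta^*(\kappa)\ge4-O((\ln L/L)^2)$. ∎
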